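# Retention Sets the Exponent: Worst-Case Limits of Gauss–Southwell Dynamic Updates on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective fine-tuning methods such as GASDU move only the coordinates in a periodically refreshed Top-$k$ mask. Their analysis charges for sparsity through the retention factor $\alpha$, the fraction of squared gradient norm inside the mask, which multiplies the linear rate under a Polyak–Łojasiewicz (PL) condition. We show that in guarantees depending only on smoothness and initial distance, retention changes the *exponent*. On $L$-smooth convex losses, masked gradient descent with a constant stepsize at most $1/L$ and retention at least $\alpha$ has dimension-free worst-case error $\Theta(T^{-\sqrt\alpha})$. The lower bound holds for every $\alpha\in(0,1)$ and every fixed refresh period, using Top-$k$ masks with a nonincreasing budget. For GASDU with any sufficiently large fixed budget and $\alpha\ge 1/2$, we determine the exponent to within $(1-\sqrt\alpha)^2/5$. At the reported retention of 85%, it lies between $0.9219$ and $0.9232$, whereas full gradient descent has exponent $1$. For convex losses with condition number $\kappa$, we also show that the local PL region needed to contain the masked iterates has worst-case radius of order $\kappa^{(1-\sqrt\alpha)/2}$ times the initial distance.

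## 1 Introduction

Large language models are often adapted by updating a small fraction of their weights. GASDU (Anonymous, n.d.) selects the $k$ largest gradient entries every $M$ steps and reuses that mask in between. Its main theorem bounds the loss gap by $(1-\alpha\mu\gamma)^T$ times the initial gap, where $\gamma$ is the stepsize and $\mu$ is a local PL constant. The theorem assumes that the iterates remain in the PL region. With a measured retention near 85%, it suggests that sparse training is only a constant factor slower than full training.

Two questions remain. First, the PL bound says little before step $1/(\mu\gamma)$. On convex losses, full gradient descent already makes progress at rate $1/T$ during this phase. Does high retention preserve that rate? Second, how large must the PL region be to contain the iterates?

We answer both questions for smooth convex losses, exact gradients and constant stepsizes $\gamma\le1/L$.

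- **The retention law.** Any masks with retention at least $\alpha$ give error $O(T^{-\sqrt\alpha})$, independently of dimension and conditioning (Section 4.1). Periodic Top-$k$ masks with a nonincreasing budget attain this rate up to a constant (Section 4.2).
- **A fixed budget barely helps.** For $\alpha\in[1/2,1)$, every $M$ and every sufficiently large fixed $k$, GASDU can have error $\Omega(T^{-\beta})$ with $\beta=\sqrt\alpha+(1-\sqrt\alpha)^2/5<1$. The example is strongly convex, with condition number of order $1+\gamma LT$ (Section 4.3).
- **The local PL radius.** With $\kappa=L/\mu$, the iterates stay within $O(\kappa^{(1-\sqrt\alpha)/2})$ times their initial distance from a minimizer. This order is sharp over masks with retention at least $\alpha$ (Section 4.4).

The slowdown occurs because a masked step can lower the loss while moving away from every minimizer. High retention limits this drift at each time scale, but the drift compounds across scales.

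## 2 Related Work

Earlier analyses fall into three groups. *Linear-rate analyses* assume strong convexity or PL. They cover Gauss–Southwell selection (Nutini et al., 2015; Karimi et al., 2016) and biased compression (Ajalloeian & Stich, 2020; Beznosikov et al., 2023).

*Level-set analyses* give $O(1/T)$ rates for coordinate methods on convex losses in terms of the radius of the initial sublevel set (Nesterov, 2012; Beck & Tetruashvili, 2013). That radius can be arbitrarily larger than the initial distance.

*Relative-error analyses* go back to Polyak (1987) and include masks as a special case, with error level $\sqrt{1-\alpha}$. De Klerk et al. (2020) treat strongly convex losses. The closest work is Vernimmen & Glineur (2025), who bound the best gradient norm by the initial loss gap on smooth convex losses. Zhao (2026) gives an explicit one-step extremizer in that setting. Other work changes the algorithm or studies oracle complexity (Vasin et al., 2025; Vasin & Gasnikov, 2026; Tyurin et al., 2026). Error feedback also changes the algorithm, by storing a dense residual (Stich & Karimireddy, 2020).

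**Positioning of this paper.** To our knowledge, the worst-case loss of plain masked descent in terms of retention and initial distance has not been determined before. Our examples must use coordinate masks selected by gradient magnitude, which is more restrictive than arbitrary relative error.

We borrow several ideas. Trading norm growth against residual decay, and obtaining exponents that depend on selection quality, is familiar from greedy approximation (DeVore & Temlyakov, 1996; Temlyakov, 2000). Potentials with gradient-norm terms appear in Taylor & Bach (2019), and Huber worst cases in Drori & Teboulle (2014). Our fixed-budget example uses the interpolation theorem of Taylor et al. (2017).

## 3 Method

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x^*$. We write $x_t$ for the vectorized weights and study
$$
x_{t+1}=x_t-\gamma v_t,\qquad v_t=\Lambda_t\odot g_t,\qquad g_t=\nabla f(x_t),\qquad 0<\gamma\le 1/L, \tag{1}
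$$
where $\Lambda_t\in\{0,1\}^d$. The retention factor is $\alpha_t=\|v_t\|^2/\|g_t\|^2$, taken to be $1$ if $g_t=0$.

GASDU sets the mask to the $k$ largest entries of $|g_t|$ at step $0$ and every $M$ steps thereafter. Its *variable-budget* version may use a different $k$ at each refresh. As in the theory of the GASDU paper, we analyze (1) rather than the Adam implementation used in its experiments. Throughout,
$$
F_t=f(x_t)-f(x^*),\qquad R=\|x_0-x^*\|,\qquad N=1+\gamma LT .
$$

**Design of the examples.** The following picture motivates the constructions and is not used in the proofs. Put $x^*=0$, $L=1$ and $\tau=\gamma t$. In the continuous-time version of our upper bound, equality requires
$$
g=-\frac{x}{\tau}\ \text{ on the mask},\qquad g=\frac{1-\sqrt\alpha}{\sqrt\alpha}\,\frac{x}{\tau}\ \text{ off the mask}.
$$
So selected coordinates should move away from the minimizer and then freeze. The first example freezes groups of coordinates one after another. The second keeps the budget fixed by sliding a window of $k$ active coordinates along the parameter vector.

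## 4 Theoretical Analysis

### 4.1 Convergence Analysis

**Theorem 4.1 (Convergence Under Retention).** *Let $f$ be convex and $L$-smooth, and let $\alpha\in(0,1)$. If the iteration (1) has $\alpha_t\ge\alpha$ for all $t<T$, then*
$$
F_T\le \frac{15}{\sqrt\alpha}\,LR^2N^{-\sqrt\alpha},\qquad \|x_T-x^*\|^2\le\frac{60}{\sqrt\alpha}\,R^2N^{1-\sqrt\alpha}.
$$

*Proof.* See Appendix A.1. □

### 4.2 Sharpness of the Retention Exponent

**Theorem 4.2 (Matching Lower Bound).** *For every $\alpha\in(0,1)$ and $M\ge1$ there is $a=a(\alpha,M)>0$ with the following property. Let $L,R>0$, $\gamma\in(0,1/L]$ and $T\ge1$. There exist a convex $L$-smooth $f$ in finite dimension, a starting point at distance $R$ from a minimizer, and nonincreasing budgets, such that variable-budget GASDU has $\alpha_t\ge\alpha$ for all $t<T$ and*
$$
F_T\ge aLR^2N^{-\sqrt\alpha},\qquad \operatorname{dist}(x_T,\arg\min f)^2\ge aR^2N^{1-\sqrt\alpha}.
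$$
*Moreover, $\|\nabla f\|^2\ge2\mu(f-\min f)$ holds globally with $\mu=aL/N$.*

*Proof.* See Appendix A.2. □

### 4.3 Fixed-Budget Analysis

**Theorem 4.3 (Lower Bound for GASDU).** *Let $\alpha\in[1/2,1)$ and*
$$
\beta=\sqrt\alpha+\tfrac15(1-\sqrt\alpha)^2 .
$$
*For every $k\ge k_0(\alpha)$ and $M\ge1$ there is $a=a(\alpha,k,M)>0$ with the following property. Let $L,R>0$, $\gamma\in(0,1/L]$ and $T\ge1$. There exist an $L$-smooth, $(aL/N)$-strongly convex $f$ and a starting point at distance $R$ from its minimizer, such that GASDU with budget $k$ has $\alpha_t\ge\alpha$ for all $t<T$ and*
$$
F_T\ge aLR^2N^{-\beta},\qquad \|x_T-x^*\|^2\ge aR^2N^{1-\beta}.
$$
*The dimension is $O_{\alpha,k,M}(1+\log N)$, and every Top-$k$ set used is unique.*

*Proof.* See Appendix A.3. □

The proof covers any prescribed refresh schedule that starts at step $0$ and has gaps at most $M$. It therefore also covers the shifted indexing in Algorithm 1 of the GASDU paper.

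### 4.4 Size of the Local PL Region

**Corollary 4.4 (Local PL Radius).** *Let $f$ be convex and $L$-smooth, let $\kappa=L/\mu\ge1$, and suppose that (1) has $\alpha_t\ge\alpha\in(0,1)$ for all $t$. If the $\mu$-PL inequality holds on the ball about $x^*$ of radius*
$$
25\,\alpha^{-3/4}\,\kappa^{(1-\sqrt\alpha)/2}R,
$$
*then the iterates never leave this ball.*

*Conversely, for all sufficiently large $\kappa$, there are globally $\mu$-PL instances of Theorem 4.2 whose iterates reach distance $\Omega(\kappa^{(1-\sqrt\alpha)/2}R)$ from every minimizer. Under the hypotheses of Theorem 4.3, fixed-budget GASDU can reach distance $\Omega(\kappa^{(1-\beta)/2}R)$.*

*Proof.* See Appendix A.4. □

**Overall Interpretation.** Table 1 evaluates the exponents.

| Retention $\alpha$ | Guaranteed exponent $\sqrt\alpha$ | Fixed-budget example $\beta$ | Radius exponent $(1-\sqrt\alpha)/2$ |
|---|---|---|---|
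| 0.50 | 0.70711 | 0.72426 | 0.146 |
| 0.65 | 0.80623 | 0.81374 | 0.097 |
| 0.85 | 0.92195 | 0.92317 | 0.039 |

*Table 1: For large fixed $k$, the worst-case exponent of GASDU lies between the second and third columns.*

Full gradient descent satisfies $F_T\le R^2/(2\gamma T)$. On the instance of Theorem 4.3, the error of GASDU therefore exceeds that of full training by a factor $\Omega(N^{1-\beta})$, even when $M=1$. This is consistent with the PL theorem for GASDU, because $\mu\gamma T$ is bounded on the instance. Similar PL bounds for the two methods do not imply similar errors. The separation is asymptotic, and we have not optimized the lower-bound constants.

The results also improve the positive theory. The usual PL path-length argument confines the iterates to a radius of order $\sqrt\kappa\,R$. For convex losses at 85% retention, Corollary 4.4 reduces this to about $\kappa^{0.04}R$.

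## 5 Conclusion

On smooth convex losses, retaining a fraction $\alpha$ of the gradient energy guarantees the exponent $\sqrt\alpha$, and retention alone guarantees no more. For $\alpha\ge1/2$, fixing a large Top-$k$ budget improves the exponent by at most $(1-\sqrt\alpha)^2/5$. We leave open the exact fixed-budget exponent, as well as the behavior with momentum or stochastic gradients.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Anonymous. GASDU: Gauss–Southwell dynamic update for efficient LLM fine-tuning. Manuscript under review, n.d.
- A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 23(4), 2013.
- A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *JMLR*, 24, 2023.
- E. de Klerk, F. Glineur, and A. B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM J. Optim.*, 30(3), 2020.
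- R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5, 1996.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145, 2014.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22(2), 2012.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.
- B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 21, 2020.
- A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.
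- A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.
- V. N. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.*, 12, 2000.
- A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
- A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
- A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
- J. Zhao. A two-dimensional extremizer for relatively inexact gradient descent. arXiv:2610.00156, 2026.

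## A Definitions and Proofs

We normalize $L=1$, so $\gamma\le1$, and write $c=\sqrt\alpha$. Other auxiliary symbols are local to each subsection. Replacing $f(x)$ by $r^2f(x/r)$ rescales all distances, so the lower bounds only require instances with $0<R=O(1)$.

A convex $1$-smooth function satisfies the standard inequality
$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2. \tag{A.1}
$$
Smoothness and $\langle g_t,v_t\rangle=\|v_t\|^2$ also give
$$
F_t-F_{t+1}\ge\tfrac\gamma2\|v_t\|^2. \tag{A.2}
$$

### A.1 Convergence Analysis

*Proof of Theorem 4.1.* Translate so that $x^*=0$. Define
$$
\tau_t=1+\gamma t,\qquad \Phi_t=F_t+\tfrac{\gamma c}2\|g_t\|^2,\qquad y_t=x_t-\gamma(1-c)g_t,
$$
$$
V_t=\tau_t\Phi_t+\tfrac12\|y_t\|^2+\tfrac5cF_t .
$$
We drop the index $t$ and mark index $t+1$ by a plus. Let $\Delta=g^+-g$ and $w=v+(1-c)\Delta$. Then $y^+=y-\gamma w$. Since $\|\Delta\|\le\gamma\|v\|$, we have $\|w\|\le2\|v\|$.

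**Step 1: Decrease of $\Phi$.** The retention assumption gives
$$
\|cg-v\|^2=\alpha\|g\|^2+(1-2c)\|v\|^2\le2(1-c)\|v\|^2 .
$$
Expanding $cg-w=(cg-v)-(1-c)\Delta$, we obtain
$$
\begin{aligned}
\frac{\|cg-w\|^2}{2(1-c)}&\le\|v\|^2+\langle v,\Delta\rangle-c\langle g,\Delta\rangle+\tfrac{1-c}2\|\Delta\|^2\\
&=\langle g^+,v\rangle+\tfrac12\|\Delta\|^2+\tfrac c2\big(\|g\|^2-\|g^+\|^2\big).
\end{aligned}
$$
By (A.1) and $\gamma\le1$, we have $F-F^+\ge\gamma\big(\langle g^+,v\rangle+\frac12\|\Delta\|^2\big)$. Hence
$$
\Phi-\Phi^+\ge\frac{\gamma}{2(1-c)}\|cg-w\|^2. \tag{A.3}
$$

**Step 2: Growth of $V$.** Inequality (A.1) gives $F\le\langle g,x\rangle-\frac12\|g\|^2$, so $\Phi\le\langle g,y\rangle+\frac12\|g\|^2$. We have the identity
$$
V^+-V=\tau^+(\Phi^+-\Phi)+\gamma\Phi-\gamma\langle w,y\rangle+\tfrac{\gamma^2}2\|w\|^2+\tfrac5c(F^+-F).
$$
Apply the bound on $\Phi$ to the portion $c\gamma\Phi$ of the second term:
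$$
\begin{aligned}
V^+-V\le{}&(1-c)\gamma\Phi+\Big[\tau^+(\Phi^+-\Phi)+\gamma\langle cg-w,y\rangle\Big]\\
&+\Big[\tfrac{\gamma c}2\|g\|^2+\tfrac{\gamma^2}2\|w\|^2-\tfrac5c(F-F^+)\Big].
\end{aligned}
$$
By (A.3) and Young's inequality, the first bracket is at most $\gamma(1-c)\|y\|^2/(2\tau^+)$. By retention and (A.2), the second is at most $\frac\gamma2(\frac1c+4-\frac5c)\|v\|^2\le0$. Therefore
$$
V_{t+1}\le\Big(1+\frac{(1-c)\gamma}{\tau_t}\Big)V_t .
$$

**Step 3: Unrolling.** Since $\sum_{t<T}\gamma/\tau_t\le1+\log N$, we get $V_T\le eN^{1-c}V_0$. The bounds $F_0\le R^2/2$, $\|g_0\|\le R$ and $\|y_0\|\le2R$ give $V_0\le 5.5R^2/c$. Thus $V_T\le15R^2N^{1-c}/c$.

Finally, $NF_T\le V_T$, and $\|x_T\|^2\le2\|y_T\|^2+2\|g_T\|^2\le2\|y_T\|^2+4F_T\le4V_T$. □

### A.2 Sharpness of the Retention Exponent

*Proof of Theorem 4.2.* Implicit constants depend only on $\alpha$ and $M$ once the parameters below are fixed. Set
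$$
b=\frac{1-c}{c},\qquad q=\lceil2/c\rceil,\qquad p=q(1+c),\qquad h=\gamma M\Big\lceil\frac1{\gamma M}\Big\rceil\in[1,2M].
$$
Coordinate $i$ will freeze when $\gamma t$ reaches $s_i=hi^q$. Each $s_i/\gamma$ is a multiple of $M$.

**Step 1: Scalar parameters.** Let $K=K(\alpha)$ be a positive integer, chosen in Step 5. Define
$$
A_i=\frac{b}{h(i+1+K)^q},\qquad m_i=\frac{(A_{i-1}-A_i)S_{i-1}}{s_i(1+A_is_i)},\qquad S_i=S_{i-1}+m_is_i^2 .
$$
Then $S_i/S_{i-1}=1+q(1-c)/i+O_{\alpha,K}(i^{-2})$, independently of $h$. We can therefore choose $S_0>0$ so that $S_i\sim i^{q(1-c)}$. It follows that
$$
m_i\sim q(1-c)h^{-2}i^{-p-1},\qquad A_{i-1}S_{i-1}/s_i\sim bh^{-2}i^{-p}. \tag{A.4}
$$
The leading constants do not depend on $K$. Choose $I=I(\alpha,K)\ge K$ so that both estimates hold within a factor $2$ for all $i>I$.

Let $n$ be the least integer above $I$ with $s_n\ge2\gamma T$. Then $s_n\asymp N$. Reset $A_n=0$, and correspondingly $m_n=A_{n-1}S_{n-1}/s_n$.

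**Step 2: Orthogonal directions.** On the coordinates $I,\dots,n$, let $w_I=\sqrt{S_I}$ and $w_j=s_j\sqrt{m_j}$ for $j>I$. For $I\le i\le n$, define
$$
G_i(j)=\begin{cases}A_iw_j,&j\le i,\\-\sqrt{m_j},&j>i.\end{cases}
$$
Then $G_n=0$. For $i>I$, put $u_i=G_{i-1}-G_i$. Its entries are $(A_{i-1}-A_i)w_j>0$ for $j<i$, $-\sqrt{m_i}(1+A_is_i)$ for $j=i$, and zero for $j>i$.

The definition of $m_i$ gives $\langle u_i,w\rangle=0$. Every later $u_r$ is proportional to $w$ on the support of $u_i$, so the $u_i$ are mutually orthogonal. Direct calculation gives
$$
\|u_i\|^2=m_i(1+A_is_i)(1+A_{i-1}s_i).
$$
Since $c(1+A_{i-1}s_i)\le c+(1-c)\frac{i}{i+K}\le1-\frac{(1-c)K}{2i}$, we have
$$
m_i\le\|u_i\|^2\le\frac{m_i}{\alpha}\Big(1-\frac{(1-c)K}{2i}\Big). \tag{A.5}
$$

**Step 3: The loss.** Add one auxiliary coordinate $z_i$ for each $I<i\le n$. Its role is to switch off the $i$th term of the loss after coordinate $i$ freezes. Put
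$$
\ell_i=s_{i+1}-s_i\ge2,\qquad \varepsilon_i^2=\frac{\|u_i\|^2}{\ell_i-1},\qquad \nu_i=\|u_i\|^2+\varepsilon_i^2=\ell_i\varepsilon_i^2 .
$$
Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(y)=\max\{\min(y,1),\,y/(1+s_n)\}$ for $y\ge0$. Define
$$
f(x,z)=\sum_{i=I+1}^n\nu_i\psi(y_i),\qquad y_i=1+\frac{\langle u_i,x\rangle+\varepsilon_i(\varepsilon_is_i-z_i)}{\nu_i}.
$$
Writing $\pi_i=\psi'(y_i)$, we have $\nabla f=\sum_i\pi_i(u_i,-\varepsilon_ie_i)$. The vectors $(u_i,-\varepsilon_ie_i)$ are orthogonal with squared norms $\nu_i$, and $\psi'$ is nondecreasing and $1$-Lipschitz. Hence $f$ is convex and $1$-smooth.

The point $x=0$, $z_i=\varepsilon_is_{i+1}$ has every $y_i=0$, so it is a minimizer with value zero. Also, $\psi(y)\le y\psi'(y)\le(1+s_n)\psi'(y)^2$. Thus $f\le(1+s_n)\|\nabla f\|^2$, which proves the PL claim.

Start from $x=w_Ie_I$ and $z=0$. By (A.4), (A.5) and $qc\ge2$,
$$
R^2=S_I+\sum_i\varepsilon_i^2s_{i+1}^2\lesssim1+\sum_{I<i<n}i^{-qc}+n^{1-qc}\lesssim1 .
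$$

**Step 4: The trajectory.** At time $\tau=\gamma t$, select all auxiliary coordinates and all $j>I$ with $s_j>\tau$. We claim that for $\tau\le s_n$ and $j>I$,
$$
x(j)=\sqrt{m_j}\min(\tau,s_j),\qquad z_j=\varepsilon_j\tau\ \text{ whenever }\tau\le s_j .
$$
Assume this at time $\tau$, and take $j$ with $s_j\ge\tau$. On coordinates below $j$ we have $(\tau/s_j)w\le x\le w$, while $x(j)=(\tau/s_j)w_j$. The signs of $u_j$ and the identity $\langle u_j,w\rangle=0$ give
$$
0\le\langle u_j,x\rangle\le|u_j(j)|\,w_j\le s_j\|u_j\|^2 .
$$
Hence $1\le y_j\le1+s_j$ and $\pi_j=1$. Only $u_r$ with $r\ge j$ contribute to coordinate $j$ of the gradient. That entry therefore equals $G_{j-1}(j)=-\sqrt{m_j}$, and the $z_j$ entry equals $-\varepsilon_j$. This proves the claim by induction.

From time $s_j$ onward, $\langle u_j,x\rangle=0$. The variable $y_j$ starts at $1$ and is multiplied by $1-\gamma/\ell_j$ at each step. Thus $0<\pi_j\le e^{-(\tau-s_j)/\ell_j}$.

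**Step 5: Retention.** Fix $\tau<s_n$, and let $i\ge I$ be the largest frozen index. Since the $\ell_j$ increase, $\pi_j\le e^{-(i-j)}$ for $j\le i$. By orthogonality and (A.5),
$$
\alpha\|\nabla_xf\|^2\le\sum_{j>i}m_j-\frac{(1-c)K}2\sum_{j>i}\frac{m_j}j+\sum_{I<j\le i}e^{-2(i-j)}m_j .
$$
By (A.4) and $i/j\le1+i-j$, the last sum is at most $C_1h^{-2}i^{-p-1}$. By (A.4) and an integral comparison, including the term $j=n$, the middle sum is at least $c_1h^{-2}i^{-p-1}$. The constants $c_1,C_1>0$ depend only on $\alpha$. Choosing $K\ge2C_1/((1-c)c_1)$ gives
$$
\alpha\|\nabla_xf\|^2\le\sum_{j>i}m_j. \tag{A.6}
$$
The right side is the selected energy in $x$. All the energy in $z$ is selected, so $\alpha_t\ge\alpha$.

**Step 6: Error and distance.** Continue the run from time $\gamma T$ to time $s_n$. Coordinate $n$ stays selected, so (A.2) gives
$$
F_T\ge\tfrac12m_n(s_n-\gamma T)\ge\tfrac14m_ns_n\gtrsim N^{-c}.
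$$
At step $T$ the largest frozen index satisfies $i^q\gtrsim N$. Using $\nu_j\le2\|u_j\|^2$ and (A.6), we get $\|g_T\|^2\lesssim i^{-p}\lesssim N^{-1-c}$. By convexity, the distance to every minimizer is at least $F_T/\|g_T\|\gtrsim N^{(1-c)/2}$.

**Step 7: Making the masks greedy.** Split coordinate $j$ into $d_j$ coordinates using the isometry $e_j\mapsto(1,\dots,1)/\sqrt{d_j}$, and compose $f$ with its adjoint. This preserves all the properties above and divides the corresponding gradient entries by $\sqrt{d_j}$.

All selected entries along the finite run are nonzero. Leave coordinate $n$ and the auxiliary coordinates unsplit. Choose $d_{n-1},\dots,d_I$ successively so large that each entry of block $j$ is always smaller in magnitude than every selected entry of the later blocks and of $z$. Each mask is then the unique Top-$k$ set for its size. The masks are nested and change only at multiples of $M$. □

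### A.3 Fixed-Budget Analysis

We use the following result.

**Theorem A.1 (Taylor et al., 2017).** *Let $0\le\mu<1$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $1$-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,*
$$
B(i,j):=f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\frac{\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-2\mu\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu)} .
$$

For $\mu\le1/2$, it therefore suffices to verify
$$
B(i,j)\ge2\|g_i-g_j\|^2+2\mu\|x_i-x_j\|^2. \tag{A.7}
$$

*Proof of Theorem 4.3.* We prescribe a trajectory and check (A.7). We first take $k$ large in terms of $\alpha$, and then take a starting time $\tau_0$ large in terms of $\alpha,k,M$. The symbol $o(1)$ denotes errors that become arbitrarily small under these choices, uniformly in all step indices and in $\gamma\le1$. Constants $C$ depend only on $\alpha$ and $k$.

**Step 1: Parameters.** Put
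$$
u=\frac{1-\beta}2,\quad\rho=\frac{1+\beta}2,\quad D=\frac2\beta,\quad\lambda=\frac Dk,\quad z=uD=\frac1\beta-1,\quad b=2z+\frac{2z^2}3+\frac{z^3}{12}.
$$
Note that $\rho-1/D=1/2$. Since $0<z<\sqrt2-1$, we have $b<1$. We need two further inequalities:
$$
(b+2)(1-e^{-z})>2z+z^2,\qquad 1+\frac{b^2}{2z}<\frac1\alpha. \tag{A.8}
$$
The first follows from $b+2=(2+z)(1+z/2+z^2/12)$ and
$$
\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2<1+\frac z2+\frac{z^2}{12}.
$$
For the second, $\frac1c-\frac1\beta=\frac{(1-c)^2}{5c\beta}\ge\frac{z^2}5$. Hence $1/\alpha\ge(1+z+z^2/5)^2$, and
$$
\Big(1+z+\frac{z^2}5\Big)^2-1-\frac{b^2}{2z}=\frac{z^2}{15}+\frac{z^3}{90}-\frac{7z^4}{450}-\frac{z^5}{288}>0 .
$$

**Step 2: Gradients, masks and retention.** Let $\varphi$ be the continuous function with
$$
\varphi(y)=\begin{cases}0,&y\le-k-1,\\-1,&-k\le y\le0,\\be^{-u\lambda y},&y\ge1,\end{cases}
$$
that is affine on the two remaining intervals. Define the finitely supported vectors
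$$
G(\theta)_j=e^{-\rho\theta}\varphi(\theta/\lambda-j),\qquad j=1,2,\dots.
$$
For all $t\ge0$, set
$$
\tau_t=\tau_0+\gamma t,\qquad\theta_t=\log\tau_t,\qquad\sigma_t=\tau_t^{-\rho},\qquad g_t=G(\theta_t).
$$
Increase $\tau_0$ by less than $1$, if necessary, so that no $\theta_t/\lambda$ is an integer. Since $|\varphi|<1$ outside $[-k,0]$, the unique Top-$k$ set of $g_t$ consists of the integers in $(\theta_t/\lambda,\theta_t/\lambda+k)$.

Let $J_r$ be this set at the last refresh at or before step $r$, and let $v_r$ be the restriction of $g_r$ to $J_r$. Take $M/\tau_0\le\lambda/2$. Then $\theta_{r+1}$ is within $\lambda/2$ of its value at that refresh. Consequently,
$$
v_r=-\sigma_r\sum_{j\in J_r}q_{rj}e_j,
$$
where $q_{rj}\in[0,1]$ and at most one $q_{rj}$ differs from $1$. Thus
$$
\|v_r\|^2\ge(k-1)\sigma_r^2,\qquad\|g_r\|^2\le\Big(k+2+\frac{kb^2}{2z}\Big)\sigma_r^2 .
$$
By (A.8), $\alpha_r\ge\alpha$ for large $k$.

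**Step 3: Points and values.** Define
$$
\xi_j(\tau)=\frac1u\Big[\min(\tau,e^{\lambda j})^u-e^{u\lambda(j-k)}\Big]_+,\qquad x_0=\xi(\tau_0),\qquad x_{r+1}=x_r-\gamma v_r .
$$
Also define
$$
P_r(\theta)=\langle G(\theta),v_r\rangle,\qquad\bar P_r=\tfrac12\big(P_r(\theta_r)+P_r(\theta_{r+1})\big),\qquad f_t=\gamma\sum_{r\ge t}\bar P_r .
$$
At both $\theta_r$ and $\theta_{r+1}$, all but at most one index of $J_r$ has $\varphi=-1$. Hence
$$
\bar P_r=(1+o(1))k\sigma_r^2,\qquad f_t=(1+o(1))\frac k\beta\tau_t^{-\beta}. \tag{A.9}
$$
Add the triple $(x_*,g_*,f_*)=(0,0,0)$.

For a pair of steps $s,t$, write $\tau=\min(\tau_s,\tau_t)$ and $Y=|\theta_s-\theta_t|$. For a pair consisting of $t$ and $*$, write $\tau=\tau_t$ and $Y=\infty$. Steps 4–6 show that, for some $a_0=a_0(\alpha)>0$, every ordered pair satisfies
$$
B\ge a_0k\,\tau^{-\beta}\min(1,Y^2). \tag{A.10}
$$

**Step 4: Pairs involving the minimizer.** The bound for $B(*,t)=f_t$ follows from (A.9).

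The function $\xi_j$ has derivative $\tau^{-\rho}$ on $(e^{\lambda(j-k)},e^{\lambda j})$ and is constant on either side. The discrete coordinate $x_t(j)$ follows the corresponding Riemann sum, except during at most $2M$ steps near the endpoints. Therefore $\|x_t-\xi(\tau_t)\|_\infty=O(M\sigma_0)$. Since $\|g_t\|_1\le C\sigma_t\le C\tau_t^{-\beta}$, replacing $x_t$ by $\xi(\tau_t)$ changes $\langle g_t,x_t\rangle$ by $o(1)k\tau_t^{-\beta}$.

The frozen and active coordinates now give two Riemann sums of mesh $\lambda$:
$$
\begin{aligned}
\langle g_t,x_t\rangle&=\frac kD\tau_t^{-\beta}\Big(\frac{b(1-e^{-z})}u\int_0^\infty e^{-2uy}dy-\int_0^D\frac{1-e^{-uy}}u\,dy+o(1)\Big)\\
&=\frac k\beta\tau_t^{-\beta}\Big(\frac{(b+2)(1-e^{-z})-2z}{z^2}+o(1)\Big).
\end{aligned}
$$
The last fraction exceeds $1$ by (A.8). With (A.9), this proves (A.10) for $B(t,*)=\langle g_t,x_t\rangle-f_t$.

**Step 5: Nearby steps.** By construction,
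$$
B(s,t)=\begin{cases}\gamma\sum_{r=s}^{t-1}\big(P_r(\theta_s)-\bar P_r\big),&t>s,\\[2pt]\gamma\sum_{r=t}^{s-1}\big(\bar P_r-P_r(\theta_s)\big),&t<s.\end{cases} \tag{A.11}
$$
Write
$$
P_r(\theta)=\sigma_r^2e^{-\rho(\theta-\theta_r)}Q_r(\theta),\qquad Q_r(\theta)=-\sum_{j\in J_r}q_{rj}\varphi(\theta/\lambda-j)\le k .
$$
Let $\delta=1/10$ and suppose $|\theta-\theta_r|\le\delta$. At most $E=\delta/\lambda+3$ terms of $Q_r$ differ from $1$, so $Q_r\ge k-2E$.

Positive contributions to $Q_r'$ come from at most one index on the ramp $[-k-1,-k]$ and at most $E$ indices on the exponential tail. Hence $Q_r'\le1/\lambda+E$ almost everywhere. For $k\ge90$, using $D\ge2$,
$$
\rho Q_r-Q_r'\ge k(\rho-1/D)-3E\ge k/4 .
$$
Thus $-P_r'\ge k\sigma_r^2/5$ almost everywhere on this interval. Put $\bar\theta_r=(\theta_r+\theta_{r+1})/2$. Whenever $|\theta_s-\theta_r|\le\delta$, the corresponding difference in (A.11) is at least
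$$
\tfrac15k\sigma_r^2\,|\theta_s-\bar\theta_r|. \tag{A.12}
$$
If $Y\le\delta$, this applies to every term. We have $\gamma\ge\tau_r(\theta_{r+1}-\theta_r)$, and the midpoint rule is exact for affine functions. Summing gives
$$
B(s,t)\ge\tfrac1{10}e^{-\delta}k\tau^{-\beta}Y^2 .
$$

**Step 6: Distant steps.** Suppose $Y>\delta$.

If $t<s$, a term of (A.11) with $\theta_s-\theta_r>\delta$ satisfies
$$
\bar P_r-P_r(\theta_s)\ge k\sigma_r^2\big(1-e^{-\rho\delta}-o(1)\big)\ge\tfrac15k\sigma_r^2\delta .
$$
The other terms satisfy (A.12), so all terms are nonnegative. Keep those with $\theta_r\le\theta_t+\delta/3$. Once $1/\tau_0\le\delta/3$, they give $B(s,t)\ge\frac1{30}e^{-\delta}\delta^2k\tau^{-\beta}$.

If $t>s$, put $y_r=\theta_r-\theta_s$. Counting the overlap of the two windows gives
$$
Q_r(\theta_s)=k[1-y_r/D]_++O(1)
$$
with an absolute error constant. Also, $Q_r(\theta_s)=0$ when $y_r>D+2\lambda$. By (A.9) and (A.11),
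$$
B(s,t)=k\tau^{-\beta}\big(H(Y)+o(1)\big),\qquad H(Y)=\int_0^Ye^{uy}\Big([1-y/D]_+-e^{-\rho y}\Big)dy .
$$
The factor in parentheses is concave on $[0,D]$, vanishes at $0$ with slope $1/2$, and is negative on $[D,\infty)$. So $H$ first increases from zero and then decreases. Its limit is
$$
H(\infty)=\int_0^De^{uy}(1-y/D)\,dy-\frac1\beta>\frac D2-\frac1\beta=0 .
$$
Therefore $\inf_{Y\ge\delta}H(Y)>0$. This completes the proof of (A.10).

**Step 7: Interpolation.** Keep only the indices $0,\dots,T$ and $*$. We have $\|G(\theta)\|+\|G'(\theta)\|\le Ce^{-\rho\theta}$ almost everywhere, $\|v_r\|\le\sqrt k\,\sigma_r$, and $\|x_0\|\le C\tau_0^u$. Integrating the first bound and summing the second, we get for every pair
$$
\|g_s-g_t\|^2\le\frac C{\tau_0}\,\tau^{-\beta}\min(1,Y^2),\qquad\|x_s-x_t\|^2\le C\tau_T\,\tau^{-\beta}\min(1,Y^2).
$$
The second estimate uses $\tau_T^{2u}=\tau_T^{1-\beta}\le\tau_T\tau^{-\beta}$.

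By (A.10), condition (A.7) holds when $\tau_0$ is large and $\mu=a_1/\tau_T$, for a small $a_1=a_1(\alpha,k)>0$. All vectors are supported on the first $\lceil\theta_T/\lambda\rceil+k+1$ coordinates. Theorem A.1 supplies a $1$-smooth, $\mu$-strongly convex function on those coordinates, with minimizer $0$ and the prescribed values and gradients. By induction, GASDU started at $x_0$ generates $x_1,\dots,x_T$.

Finally, $N\le\tau_T\le\tau_0N$ and $0<R\le C\tau_0^u$, where $\tau_0$ is bounded in terms of $\alpha,k,M$. Equation (A.9) gives $F_T\gtrsim N^{-\beta}$. Convexity gives $\|x_T\|\ge F_T/\|g_T\|\gtrsim N^{(1-\beta)/2}$. □

### A.4 Size of the Local PL Region

*Proof of Corollary 4.4.* Let $T_0=\lceil\kappa/\gamma\rceil$, so that $\kappa\le1+\gamma T_0\le3\kappa$. Theorem 4.1 gives
$$
\max_{t\le T_0}\|x_t-x^*\|\le\sqrt{180/c}\;\kappa^{(1-c)/2}R,\qquad F_{T_0}\le\frac{15}c\kappa^{-c}R^2 .
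$$
After step $T_0$ we use the standard PL path-length argument. If $F_t=0$, the iteration stops moving. Otherwise, while $x_t$ lies in the ball, (A.2), retention and PL give
$$
\sqrt{F_t}-\sqrt{F_{t+1}}\ge\frac{\gamma\|v_t\|^2}{4\sqrt{F_t}}\ge\sqrt{\frac{\alpha\mu}8}\,\|x_{t+1}-x_t\| .
$$
The path from step $T_0$ up to and including a first exit would therefore have length at most
$$
\sqrt{8F_{T_0}/(\alpha\mu)}\le\sqrt{120/c^3}\;\kappa^{(1-c)/2}R .
$$
Since $\sqrt{180}+\sqrt{120}<25$, no exit occurs.

For the converse, take $a$ from Theorem 4.2 or 4.3 and let $\kappa\ge2/a$. Choose the largest $T$ with $N\le a\kappa$. Then $T\ge1$ and $N\ge a\kappa/2$. The corresponding instance has PL constant at least $a/N\ge1/\kappa$, and its distance bound gives the claim. □
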